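# Sparse search points in smooth convex optimization: acceleration requires randomization

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the minimization over the unit simplex of $\mathbb R^n$ of a convex function that is $L$-smooth for the $l_1$ norm, by first-order methods whose search points, or whose output, have at most $s\le n/2$ non-zero coordinates. For deterministic methods, we prove that the best worst-case error after $k$ oracle calls is $\Theta(L/k+L/s)$. The Frank-Wolfe method is therefore optimal, and no acceleration is possible even when half of the coordinates may be used. We then develop a randomized Sparse Fast Gradient Method, with sparse search points and sparse output, whose expected error is $O(L\ln n/k^2+L/s)$ when $s\ge k$. The better of the two methods is optimal among randomized methods, up to a factor $O(\ln^3(2k))$ in the term that depends on $k$. We also show that a method using $r$ random bits has error $\Omega(L/(k(1+r)))$, so a short random seed is not enough.

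**Keywords:** smooth convex optimization, fast gradient method, sparsity, randomization, Frank-Wolfe method, lower complexity bounds.

## 1 Introduction

We consider problems $\min_{x\in\Delta_n}f(x)$, where $\Delta_n$ is the unit simplex and $f$ is convex and $L$-smooth for the $l_1$ norm. The price of a gradient often depends on the number of non-zero coordinates of the search point. For $f(x)=\frac12x^TAx$, each of them costs one column of $A$.

Two classical methods lie at opposite extremes. The Frank-Wolfe method [8] has at most $k$ non-zero coordinates after $k$ iterations, and its rate is $O(L/k)$. The fast gradient method with the entropy prox-function [18] has the rate $O(L\ln n/k^2)$, but all its search points are dense.

Devolder [4, Section 2.3.3], following [14], makes the iterations of a fast method cheap on quadratic problems by replacing the search point $x$ with a random vertex of mean $x$. For a general smooth function, the same device with $s$ vertices gives a biased stochastic oracle in the sense of [4]. The bounds of that paper then guarantee the fast rate when $s$ is of order $k^3/\ln n$ (see Section 2.3). This suggests two questions. *How sparse can the search points of a fast method be? Is the randomization a convenience or a necessity?*

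We answer both.

1. **Sparsity of order $k^2/\ln n$ is enough for the fast rate.** Instead of sampling the whole search point at each iteration, we sample only its increments. With at most $s\ge k$ non-zero coordinates throughout, the expected error is $O(L\ln n/k^2+L/s)$.
2. **The randomization is necessary.** Let $n\ge4$ and $s\le n/2$. A deterministic method with $s$-sparse search points has worst-case error $\Omega(L/k)$, even if its output is dense. The same holds for a deterministic method with an $s$-sparse output, even if its search points are dense. With $r$ random bits, the bound is $\Omega(L/(k(1+r)))$.
3. **The randomized trade-off is tight.** In the same range of $n$ and $s$, the term $L/s$ is unavoidable for any number of calls. The term $L\min\{1/k,\ln n/k^2\}$ is unavoidable up to a factor $O(\ln^3(2k))$.

Thus, at accuracy $\epsilon$ and with a sparsity $s$ between a suitable multiple of $L/\epsilon$ and $n/2$, deterministic methods need $\Theta(L/\epsilon)$ gradients. Randomized methods need only $O(\sqrt{L\ln n/\epsilon})$.

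Sparsification by sampling is due to Maurey [19]. Shalev-Shwartz, Srebro and Zhang [20] apply it once, to a dense solution, which gives a sparse output but not sparse search points. Sampling inside a first-order method is used for bilinear problems in [10, 14] and for polynomial problems in [1]. González, Guzmán and Paquette [11] use it in non-accelerated private mirror descent and bound the resulting bias. Grigoriadis and Khachiyan [10] separate randomized from deterministic methods for matrix games, but they count matrix entries rather than gradients.

When $f$ is $L_2$-smooth for the Euclidean norm, conditional gradient sliding [16] is deterministic and uses $O(\sqrt{L_2/\epsilon})$ gradients and $O(L_2/\epsilon)$ vertices. However, $L_2$ can be as large as $nL$, and our second result shows that this method has no deterministic analogue in the $l_1$ setup.

The usual lower bounds for Frank-Wolfe methods [2, 13, 15] rest on the error $\Omega(L/s)$ of an $s$-sparse point. They say nothing about the number of gradients when $s\gg k$. The recent bounds of [9] count sparse projections and leave gradients free. Our deterministic bound follows the scheme of [12, 17], which locally smooths a maximum of linear functions with decreasing priorities. We use a one-sided smoothing, which avoids the logarithm lost in [12]. The exponent 2 of our last bound is known for deterministic methods [12], and lower bounds for randomized methods in $l_p$ setups appear in [6]. We prove the version that we need by counting oracle answers, a technique that goes back to [17] and is applied to smoothed maxima with random offsets in [22].

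Section 2 describes the problem class, the main theorem and two elementary inequalities. Section 3 develops the new method. Sections 4 and 5 contain the lower bounds for deterministic and randomized methods.

## 2 Smooth convex problem with sparse search points

### 2.1 Problem class and sparse methods

Let $n\ge4$ and $\Delta_n=\{x\in\mathbb R^n_+:\sum_jx^j=1\}$, with vertices $e_1,\dots,e_n$. For a set $T$ of indices, we write $x(T)=\sum_{j\in T}x^j$. A point is *$s$-sparse* if it has at most $s$ non-zero coordinates.

Let $\mathcal F_L$ be the class of differentiable functions that are convex on $\Delta_n$ and satisfy
$$\|\nabla f(x)-\nabla f(y)\|_\infty\le L\|x-y\|_1,\qquad\forall x,y\in\Delta_n.\tag{2.1}$$
We put $f^*=\min_{\Delta_n}f$.

A method chooses search points $x_1,\dots,x_k\in\Delta_n$ one after the other, receives $(f(x_i),\nabla f(x_i))$, and returns $y\in\Delta_n$. In a *deterministic* method, each choice is an arbitrary function of the previous answers. A *randomized* method is a mixture of deterministic ones. It *uses $r$ random bits* if it is the uniform mixture of $2^r$ of them. The *error* of a method is $\sup_{f\in\mathcal F_L}(E[f(y)]-f^*)$.

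We consider two requirements, each of which must hold in every run:

- **(S)** all the search points are $s$-sparse;
- **(O)** the output is $s$-sparse.

**Theorem 1** *There are absolute constants $c,C>0$ with the following property. Let $n\ge4$, $1\le s\le n/2$ and $k\ge1$. Impose (S), or (O), or both, and let $\mathcal E_{\rm det}$ and $\mathcal E_{\rm rand}$ be the infima of the errors of deterministic and of randomized methods making at most $k$ calls. Then*
$$c\Big(\frac Lk+\frac Ls\Big)\le\mathcal E_{\rm det}\le C\Big(\frac Lk+\frac Ls\Big)$$
*and*
$$c\Big(\frac{L}{\ln^3(2k)}\min\Big\{\frac1k,\frac{\ln n}{k^2}\Big\}+\frac Ls\Big)\le\mathcal E_{\rm rand}\le C\Big(L\min\Big\{\frac1k,\frac{\ln n}{k^2}\Big\}+\frac Ls\Big).$$

The proof is completed in Section 5.3.

### 2.2 Setup and two inequalities

We use the entropy prox-function $d(x)=\ln n+\sum_jx^j\ln x^j$. It takes its values in $[0,\ln n]$ and is 1-strongly convex on $\Delta_n$ for the $l_1$ norm. For $f\in\mathcal F_L$ and $u,v\in\Delta_n$, define
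$$D(u,v)=f(u)-f(v)-\langle\nabla f(v),u-v\rangle,$$
$$S(u,v)=D(u,v)+D(v,u)=\langle\nabla f(u)-\nabla f(v),u-v\rangle.$$
We have $0\le D(u,v)\le\frac L2\|u-v\|_1^2$ and
$$D(w,v)=D(w,u)+D(u,v)+\langle\nabla f(u)-\nabla f(v),w-u\rangle.\tag{2.2}$$

A sample of a dense point is far from it in the $l_1$ norm, so (2.1) is of little direct use. The next two lemmas show that $S$ is the appropriate measure of the sampling error.

**Lemma 1** *For all $u,v,u^+,p,p'\in\Delta_n$ and $\theta\in[0,1]$,*
$$\theta\langle\nabla f(u)-\nabla f(v),p-p'\rangle\le S(u,v)+4L\theta^2,\tag{2.3}$$
$$D(u^+,v)\le2S(u,v)+\tfrac32L\|u^+-u\|_1^2.\tag{2.4}$$

*Proof.* Let $g=\nabla f(u)-\nabla f(v)$. The points $w=v+\theta(p-v)$ and $w'=u+\theta(p'-u)$ belong to $\Delta_n$. By (2.2),
$$0\le D(w,u)\le2L\theta^2+D(v,u)-\theta\langle g,p-v\rangle,$$
$$0\le D(w',v)\le2L\theta^2+D(u,v)+\theta\langle g,p'-u\rangle.$$
Adding these inequalities gives $\theta\langle g,p-p'\rangle\le(1-\theta)S(u,v)+4L\theta^2$, which implies (2.3).

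Now write $u^+-u=\theta(p-p')$ with $\theta=\frac12\|u^+-u\|_1$ and $p,p'\in\Delta_n$. By (2.2) and (2.3),
$$D(u^+,v)\le2L\theta^2+D(u,v)+S(u,v)+4L\theta^2,$$
and (2.4) follows. □

A *$b$-sample* of $z\in\Delta_n$ is the point $\hat z=\frac1b\sum_{l=1}^be_{I_l}$, where $I_1,\dots,I_b$ are independent indices with law $z$.

**Lemma 2** *Let $y,z\in\Delta_n$ and $\tau\in[0,1]$, and let $\hat z$ be a $b$-sample of $z$. Put $u=(1-\tau)y+\tau z$ and $\hat u=(1-\tau)y+\tau\hat z$. Then*
$$E[f(\hat u)]-f(u)\le E[S(u,\hat u)]\le\frac{2L\tau^2}b.$$

*Proof.* Since $E[\hat u]=u$, we have $E[f(\hat u)]-f(u)=E[D(\hat u,u)]$, which gives the first inequality. Let $\hat u'$ be obtained from $\hat u$ by replacing $I_1$ with an independent copy $I'$. By symmetry of the indices, and then by exchanging $I_1$ and $I'$,
$$E[S(u,\hat u)]=\tau E\langle\nabla f(\hat u),e_{I_1}-e_{I'}\rangle=\frac\tau2E\langle\nabla f(\hat u)-\nabla f(\hat u'),e_{I_1}-e_{I'}\rangle.$$
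We conclude with (2.1) and $\|\hat u-\hat u'\|_1\le2\tau/b$. □

### 2.3 Examples

Throughout the paper, we put
$$\alpha_i=i,\qquad A_i=\frac{i(i+1)}2,\qquad\tau_i=\frac{\alpha_i}{A_i}=\frac2{i+1}.$$
Note that $\tau_1=1$, $A_i(1-\tau_i)=A_{i-1}$ and $A_i\tau_i^2\le2$.

#### 2.3.1 The Frank-Wolfe method

Start from a vertex $y_0$ and let $y_i=(1-\tau_i)y_{i-1}+\tau_iv_i$, where the vertex $v_i$ minimizes $\langle\nabla f(y_{i-1}),\cdot\rangle$. Then $y_i$ is $i$-sparse for $i\ge1$, and
$$A_if(y_i)\le A_{i-1}f(y_{i-1})+\alpha_if^*+4L.$$
Stopping after $\min\{k,s\}$ iterations gives a deterministic method that satisfies (S) and (O), with error at most
$$\frac{8L}{\min\{k,s\}+1}.\tag{2.5}$$

#### 2.3.2 Fresh sampling as a biased stochastic oracle

Suppose that, at a point $x$, we compute the first-order information at an $s$-sample $\hat x$ of $x$. By Lemmas 1 and 2, for all $y\in\Delta_n$,
$$0\le f(y)-E[f(\hat x)+\langle\nabla f(\hat x),y-\hat x\rangle]\le\frac{3L}2\|y-x\|_1^2+\frac{4L}s.$$
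On average, this is a $(\delta,3L)$-oracle [5] with $\delta=4L/s$.

Optimizing $\theta$ in (2.3) shows that the largest and smallest coordinates of $\nabla f(\hat x)-\nabla f(x)$ differ by at most $4\sqrt{LS(x,\hat x)}$. Constant vectors play no role on the simplex, so the noise level is $\sigma^2=O(L^2/s)$. Theorem 8 of [4] then gives the expected error
$$O\Big(\frac{L\ln n}{k^2}+L\sqrt{\frac{\ln n}{ks}}+\frac{kL}s\Big).$$
Each of the last two terms requires $s$ of order $k^3/\ln n$ in order to match the first. The intermediate methods of [7] reduce the third term but keep the second.

## 3 Sparse Fast Gradient Method

### 3.1 Scheme

In this section, the oracle may itself be stochastic. It returns $G_i=\nabla f(x_i)+\xi_i$, where, conditionally on $x_i$ and on the past, $E[\xi_i]=0$ and $E[\|\xi_i\|_\infty^2]\le\sigma^2$. The exact oracle corresponds to $\sigma=0$.

The method uses an integer $b\ge1$ and a non-decreasing sequence of coefficients $\beta_i\ge6L$. The inequality must be strict if $\sigma>0$.

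**Sparse Fast Gradient Method (SpFGM)**

- **Initialization.** Let $z_0=(\frac1n,\dots,\frac1n)$ and $y_0=e_1$.
- **Iteration $i\ge1$.**
  1. Draw a new $b$-sample $\tilde z_i$ of $z_{i-1}$, and let $x_i=(1-\tau_i)y_{i-1}+\tau_i\tilde z_i$.
  2. Call the oracle at $x_i$ to obtain $G_i$.
  3. Compute $z_i=\arg\min_{x\in\Delta_n}\{\beta_id(x)+\sum_{j=1}^i\alpha_j\langle G_j,x\rangle\}$.
  4. Draw a new $b$-sample $\hat z_i$ of $z_i$, and let $y_i=(1-\tau_i)y_{i-1}+\tau_i\hat z_i$.

Without the sampling, this is the fast gradient method with one prox-step per iteration [3, 21]. The dense points $z_i$ are never given to the oracle. Since $\tau_1=1$, both $x_i$ and $y_i$ are $ib$-sparse.

### 3.2 General convergence rate

**Theorem 2** *For all $f\in\mathcal F_L$ and $k\ge1$,*
$$E[f(y_k)]-f^*\le\frac1{A_k}\Big(\beta_k\ln n+\frac{12Lk}b+\sum_{i=1}^k\frac{\alpha_i^2\sigma^2}{2(\beta_{i-1}-6L)}\Big),$$
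*where the sum is omitted if $\sigma=0$.*

*Proof.* Let $\ell_i(x)=f(x_i)+\langle\nabla f(x_i),x-x_i\rangle$, so that $\ell_i\le f$ on $\Delta_n$. Define the estimate functions
$$\Psi_i(x)=\beta_id(x)+\sum_{j=1}^i\alpha_j[\ell_j(x)+\langle\xi_j,x-z_{j-1}\rangle].$$
The minimum $\Psi_i^*$ of $\Psi_i$ on $\Delta_n$ is attained at $z_i$, and $\Psi_0^*=0$. Put
$$u_i=(1-\tau_i)y_{i-1}+\tau_iz_{i-1},\qquad u_i^+=(1-\tau_i)y_{i-1}+\tau_iz_i,\qquad t_i=\|z_i-z_{i-1}\|_1.$$

By (2.4), in every run,
$$f(u_i^+)=\ell_i(u_i^+)+D(u_i^+,x_i)\le(1-\tau_i)f(y_{i-1})+\tau_i\ell_i(z_i)+2S(u_i,x_i)+\tfrac32L\tau_i^2t_i^2.$$
Apply Lemma 2 conditionally on the history before step 1, and again conditionally on the history before step 4. This gives
$$E[S(u_i,x_i)]\le\frac{2L\tau_i^2}b,\qquad E[f(y_i)]\le E[f(u_i^+)]+\frac{2L\tau_i^2}b.$$
Multiplying by $A_i$ and using $A_i\tau_i^2\le2$, we obtain
$$A_iE[f(y_i)]\le A_{i-1}E[f(y_{i-1})]+E[\alpha_i\ell_i(z_i)+3Lt_i^2]+\frac{12L}b.\tag{3.1}$$

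On the other hand, $d\ge0$, $\beta_i\ge\beta_{i-1}$, and $\Psi_{i-1}$ is $\beta_{i-1}$-strongly convex. Hence
$$\begin{aligned}\Psi_i^*&\ge\Psi_{i-1}^*+\frac{\beta_{i-1}}2t_i^2+\alpha_i\ell_i(z_i)-\alpha_i\|\xi_i\|_\infty t_i\\&\ge\Psi_{i-1}^*+\alpha_i\ell_i(z_i)+3Lt_i^2-\frac{\alpha_i^2\|\xi_i\|_\infty^2}{2(\beta_{i-1}-6L)},\end{aligned}$$
where the last term is absent if $\sigma=0$. Combining this with (3.1) and summing over $i$,
$$A_kE[f(y_k)]\le E[\Psi_k^*]+\frac{12Lk}b+\sum_{i=1}^k\frac{\alpha_i^2\sigma^2}{2(\beta_{i-1}-6L)}.$$

Finally, let $x^*$ be a minimizer of $f$. Since $z_{j-1}$ is known before $\xi_j$ is drawn, $E[\Psi_k^*]\le E[\Psi_k(x^*)]\le\beta_k\ln n+A_kf^*$. □

### 3.3 Choice of the coefficients

We take coefficients of the form proposed in [4]. They do not depend on the number of iterations.

**Theorem 3** *If $\beta_i=6L+\sigma(i+1)^{3/2}/\sqrt{\ln n}$, then for all $f\in\mathcal F_L$ and $k\ge1$,*
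$$E[f(y_k)]-f^*\le\frac{12L\ln n}{k(k+1)}+\frac{24L}{(k+1)b}+4\sigma\sqrt{\frac{\ln n}k}.$$
*In particular, if $\sigma=0$, $s\ge k$ and $b=\lfloor s/k\rfloor$, the method satisfies (S) and (O), and its error is at most*
$$\frac{12L\ln n}{k^2}+\frac{48L}s.$$

*Proof.* In Theorem 2, the terms containing $\sigma$ add up to at most
$$\frac{\sigma\sqrt{\ln n}}{A_k}\Big((k+1)^{3/2}+\frac12k^{3/2}\Big)\le(2\sqrt2+1)\sigma\sqrt{\frac{\ln n}k}.$$
For the last claim, use $b\ge s/(2k)$. □

**Remark 1** Fresh sampling creates an error of order $L/s$ at each iteration, and this error enters the estimate functions with the weight $A_i$. Sampling only the increment multiplies the error by $\tau_i^2$, which cancels that weight. The older samples belong to the iterate itself, and are never compared with a dense point.

**Remark 2** For $f(x)=\frac12x^TAx$ with $A\succeq0$ and $|A_{ij}|\le L$, we can maintain $Ay_i$, so that each iteration reads at most $2b$ columns. The accuracy $\epsilon$ is reached with $k=O(1+\sqrt{L\ln n/\epsilon})$ iterations and $O(L/\epsilon+k)$ columns in total. The bound of Section 2.3.2 asks for a number of columns of order $L^2\ln n/\epsilon^2$.

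## 4 Lower bound for deterministic methods

### 4.1 A one-sided smoothing of the maximum

For $w>0$, define
$$M(u,v)=\begin{cases}u,&u\ge v,\\ v+w\big(e^{(u-v)/w}-1\big),&u<v.\end{cases}$$
This function is the sum of $v$ and of a convex function of $u-v$. It is continuously differentiable, with partial derivatives $\pi$ and $1-\pi$, where $\pi=\min\{1,e^{(u-v)/w}\}$. Hence $M$ is convex and non-decreasing in each argument. Moreover,
$$v-w\le M(u,v)\le\max\{u,v\}.\tag{4.1}$$
When $u\ge v$, neither the value nor the derivative of $M$ reveals anything about $v$.

**Lemma 3** *Let $U\in\mathcal F_{K}$ and $V\in\mathcal F_{K'}$. Assume that $\|\nabla U-\nabla V\|_\infty\le G$ at all points of $\Delta_n$ where $U<V$. Then $M(U,V)\in\mathcal F_{K''}$ with $K''=\max\{K+G^2/w,\,K'\}$.*

*Proof.* The function $F=M(U,V)$ is convex, and $\nabla F=\pi\nabla U+(1-\pi)\nabla V$. Consider a segment of $\Delta_n$ with direction $h$, and denote differentiation along it by a dot. The functions $\pi$, $\nabla U$ and $\nabla V$ are Lipschitz on this segment.

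Where $U<V$, we have $|\dot\pi|\le\pi G\|h\|_1/w$. Where $U\ge V$, the function $\pi$ is at its maximum, so $\dot\pi=0$ almost everywhere on that set. Therefore, almost everywhere,
$$\|\dot{\nabla F}\|_\infty\le\big[\pi(K+G^2/w)+(1-\pi)K'\big]\|h\|_1\le K''\|h\|_1.$$
We conclude by integration. □

Because $K''$ is a maximum and not a sum, we can nest $M$ any number of times without degrading the smoothness.

### 4.2 General lower bound

**Theorem 4** *Let $n\ge4$ and $1\le s\le n/2$. Every method that makes $k\ge1$ calls, uses $r\ge0$ random bits and satisfies (S) or (O) has error at least*
$$\frac{L}{10^4\,k(1+r)}.$$

*Proof.* Let $\omega$ range over the $2^r$ deterministic components of the method, and put
$$w=\frac1{84k(1+r)},\qquad\eta=wr\ln2.$$
Then $kw+(k+1)\eta\le\frac1{42}$. Denote by $\operatorname{top}(x)$ the sum of the $s$ largest coordinates of $x$.

*1. The answers.* We run all the components simultaneously. Suppose that $t-1$ calls have been answered, and let $x_{t,\omega}$ be the next search point of component $\omega$. Let $T_{t,\omega}$ be a set of $s$ indices with $x_{t,\omega}(T_{t,\omega})=\operatorname{top}(x_{t,\omega})$. Define
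$$U_t(x)=w\ln\Big(2^{-r}\sum_\omega e^{x(T_{t,\omega})/w}\Big)-(t-1)\eta.\tag{4.2}$$
The gradient of $U_t$ lies in $[0,1]^n$. Its Hessian is $1/w$ times the covariance matrix of a random vector of $\{0,1\}^n$, so $U_t\in\mathcal F_{1/w}$. Furthermore,
$$U_t\le\operatorname{top}-(t-1)\eta\ \text{ on }\Delta_n,\qquad U_t(x_{t,\omega})\ge\operatorname{top}(x_{t,\omega})-t\eta.\tag{4.3}$$
We answer call $t$ of every component with the value and the gradient of
$$\frac{Lw}2\,M\big(U_1,M(U_2,\dots,M(U_{t-1},U_t)\dots)\big).$$
For $t=1$, this means $\frac{Lw}2U_1$. After $k$ calls, the components return points $y_\omega$.

*2. The function.* Let $V\in\mathcal F_{1/w}$ be any function with gradient in $[0,1]^n$ such that
$$V(x_{t,\omega})\le\operatorname{top}(x_{t,\omega})-k\eta\qquad\text{for all }t\le k\text{ and all }\omega.\tag{4.4}$$
Define $F_{k+1}=V$, then $F_t=M(U_t,F_{t+1})$ for $t=k,\dots,1$, and finally $f=\frac{Lw}2F_1$.

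By backward induction and Lemma 3 with $G=1$, each $F_t$ has its gradient in $[0,1]^n$ and belongs to $\mathcal F_{2/w}$. Thus $f\in\mathcal F_L$.

At the point $x_{t,\omega}$, the relations (4.1), (4.3) and (4.4) give
$$F_{t+1}\le\max\{U_{t+1},\dots,U_k,V\}\le\operatorname{top}-t\eta\le U_t.$$
So $F_t$ and $U_t$ have the same value and the same gradient at this point. All the answers of step 1 are therefore those of $f$, and component $\omega$ returns $y_\omega$ when run on $f$. By (4.1) and (4.3), we also have
$$V-kw\le F_1\le\max\{\operatorname{top},V\}\quad\text{on }\Delta_n.\tag{4.5}$$

*3. Case (O).* Choose sets $T_{k+1,\omega}$ of $s$ indices containing the supports of the points $y_\omega$. Let $V=U_{k+1}$ be given by (4.2). Then (4.4) holds, and $V(y_\omega)\ge1-(k+1)\eta$. By (4.5), $F_1(y_\omega)\ge1-\frac1{42}$ for every $\omega$. At the center of the simplex, $F_1\le s/n\le\frac12$.

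*4. Case (S).* Now $\operatorname{top}(x_{t,\omega})=1$ for all $t$ and $\omega$. Let $J$ consist of the $\lfloor n/4\rfloor$ indices on which the average of the $y_\omega$ is largest. The average of $y_\omega(J)$ is then at least $\lfloor n/4\rfloor/n\ge\frac17$. The function
$$V(x)=\tfrac23+\tfrac13x(J)-k\eta$$
satisfies (4.4). By (4.5), the average of $F_1(y_\omega)$ is at least $\frac23+\frac1{21}-\frac1{42}$.

Let $\bar x$ be uniform on the complement of $J$. Then $\operatorname{top}(\bar x)=s/(n-|J|)\le\frac23$, so $F_1(\bar x)\le\frac23$.

In both cases, the average of $f(y_\omega)-f^*$ is at least $\frac{Lw}2\cdot\frac1{42}=\frac L{7056\,k(1+r)}$. □

**Remark 3** By Theorem 4, a sparse method with error $O(L\ln n/k^2)$ must have $1+r=\Omega(k/\ln n)$. For this error, the SpFGM draws $O(k+k^2/\ln n)$ indices. We do not know the optimal number of random bits.

### 4.3 Quadratic problems

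When $n$ is larger than $ks$, the obstruction already appears for the quadratic problems considered in [4].

**Theorem 5** *Let $n\ge ks+16(k+1)$. For every deterministic method that makes $k$ calls and satisfies (S), there is a function $f(x)=\frac12x^TAx$, with $A\succeq0$ and entries in $\{0,L\}$, on which*
$$f(y)-f^*\ge\frac L{16(k+1)}.$$
*This remains true if each call also reveals the columns of $A$ indexed by the support of the search point.*

*Proof.* Let $B_t$ be the set of indices of the support of $x_t$ that appear in no earlier support. Answer call $t$ according to the function $\frac L2\sum_{i\le t}x(B_i)^2$.

At the end, at least $16(k+1)$ indices have never appeared. Let $J$ consist of the $8(k+1)$ of them on which $y$ is smallest, and let $B_{k+1}$ contain the others. Then $y(J)\le\frac12$. The function
$$f(x)=\frac L2\Big(\sum_{i\le k+1}x(B_i)^2+\sum_{j\in J}(x^j)^2\Big)$$
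agrees with all the answers and all the revealed columns. By the Cauchy-Schwarz inequality, $f(y)\ge\frac L{8(k+1)}$. The uniform point on $J$ has the value $\frac L{16(k+1)}$. □

## 5 Lower bounds for randomized methods

### 5.1 The effect of the sparsity

Under (O), the following bound is classical [2, 13, 20]. Under (S), the output may be dense, so we must show that sparse points do not carry enough information.

**Theorem 6** *Let $n\ge4$ and $1\le s\le n/2$. Every randomized method that satisfies (S) or (O) has error at least $L/(10^4s)$, whatever its number of calls.*

*Proof.* Under (O), the function $f=\frac L2\|x\|_2^2$ gives an error of at least $\frac L2(\frac1s-\frac1n)\ge\frac L{4s}$.

Under (S), let $w=\frac1{42}$. For a set $J$ of $\lfloor n/4\rfloor$ indices, define
$$U(x)=s\|x\|_2^2,\qquad V(x)=\tfrac23+\tfrac13x(J),\qquad F=M(U,V).$$
Where $U<V$, we have $\|x\|_\infty\le1/\sqrt s$, and hence $\|\nabla U-\nabla V\|_\infty\le2\sqrt s$. Lemma 3 with $K=2s$ gives $F\in\mathcal F_{170s}$. We take $f=LF/(170s)$.

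At an $s$-sparse point, $U\ge1\ge V$, so the answer of the oracle does not depend on $J$. The law of the output $y$ is then independent of $J$, and we can choose $J$ such that $E[y(J)]\ge\frac17$. By (4.1), $E[F(y)]\ge\frac23+\frac1{42}$. At the uniform point on the complement of $J$, we have $F\le\frac23$. The error is at least $L/(7140s)$. □

### 5.2 The effect of the number of calls

No sparsity is assumed in this subsection. Let $m$ be the smallest power of two such that $m\ge24k\ln(2k)$. Then $32\le m<48k\ln(2k)\le48k^2$, and consequently
$$24km\le(2k)^{11},\qquad\ln(2m)\le7\ln(2k).\tag{5.1}$$

**Theorem 7** *There is an absolute constant $c>0$ such that, if $n\ge2m$, every randomized method making $k$ calls has error at least*
$$cL\min\Big\{\frac1{k\ln(2k)},\ \frac{\ln n}{k^2\ln^3(2k)}\Big\}.$$

*Proof.* *1. A linear image of the simplex.* Let $q$ be the largest power of two not exceeding $\min\{m,\ln n/\ln(2m)\}$, and put $\gamma=\sqrt{q/m}$.

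The columns of a Hadamard matrix of order $m/q$ are orthogonal and have norm $\sqrt{m/q}$. The convex hull of these columns and their opposites therefore contains the Euclidean unit ball.

Form all the vectors of $\mathbb R^m$ made of $q$ blocks, each block being one of these signed columns. There are $(2m/q)^q\le n$ such vectors. Take them, with repetitions if needed, as the columns of a matrix $H\in\{\pm1\}^{m\times n}$. Then $H\Delta_n$ contains the product of $q$ unit balls. In particular, it contains $-\gamma\zeta$ for every $\zeta\in\{\pm1\}^m$.

*2. A local smoothing.* Let $\kappa=1/\ln m$ and $W=\gamma/(48k)$. For $u\in\mathbb R^m$, define
$$\Phi(u)=\max_{\lambda\in\Delta_m}\Big\{\langle\lambda,u\rangle-\frac W{1+\kappa}\sum_j\lambda_j^{1+\kappa}\Big\}.$$
Clearly, $\max_ju_j-W\le\Phi(u)\le\max_ju_j$. By the Cauchy-Schwarz inequality, for $\lambda\in\Delta_m$ with positive coordinates,
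$$\sum_j\lambda_j^{\kappa-1}h_j^2\ge\frac{\|h\|_1^2}{\sum_j\lambda_j^{1-\kappa}}\ge\frac{\|h\|_1^2}{m^\kappa}=\frac{\|h\|_1^2}e.$$
The regularizer is thus strongly convex for the $l_1$ norm, with modulus $W/(e\ln m)$. Hence the maximizer $\lambda=\nabla\Phi(u)$ is unique, and it is $(e\ln m/W)$-Lipschitz from $l_\infty$ to $l_1$.

The optimality conditions give a number $\nu$ such that $u_j-W\lambda_j^\kappa\le\nu$ for all $j$, with equality when $\lambda_j>0$. In particular, $\nu\ge\max_lu_l-W$. So $\lambda_j>0$ is possible only if
$$u_j\in\big(\max_lu_l-W,\ \max_lu_l\big].\tag{5.2}$$
We call the indices satisfying (5.2) *active*.

*3. The random instance.* Draw independent uniform signs $\zeta_j\in\{\pm1\}$ and offsets $o_j\in\{1,\dots,12k\}$, for $j=1,\dots,m$. Define
$$u_j(x)=\zeta_j(Hx)_j-Wo_j,\qquad f(x)=\rho\,\Phi(u(x)),\qquad\rho=\frac{LW}{e\ln m}.$$
By step 2, $f\in\mathcal F_L$. By step 1, $f^*\le-\rho\gamma$.

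Say that the output $y$ *succeeds* if $\zeta_j(Hy)_j<0$ for all $j$. If it does not succeed, then $\Phi(u(y))\ge-(12k+1)W\ge-\gamma/2$, so $f(y)-f^*\ge\rho\gamma/2$.

*4. Counting.* Fix a deterministic method, and let $I$ be the set of indices that are active at one or more search points. The *record* of a run consists of:

- for each call $t$, the triple $(j,\zeta_j,o_j)$ of the first index $j$ that maximizes $u_j(x_t)$;
- the set $I$ and, for each $j\in I$, the sign $\zeta_j$ and the first call $t_j$ at which $j$ is active.

We claim that the record determines the whole run, as well as the offsets $o_j$ for $j\in I$. Indeed, suppose that $x_t$ is known, together with the offsets of the indices with $t_j<t$. The triple of call $t$ gives $\max_lu_l(x_t)$. If $t_j=t$, then $\zeta_j$ and (5.2) determine the integer $o_j$, because the interval in (5.2) is half-open and has length $W$.

We now know $u_j(x_t)$ for a set of indices containing all the active ones. The maximization defining $\Phi$ can be restricted to this set without changing its solution. This gives $f(x_t)$ and $\nabla f(x_t)$, and hence the next point. The claim follows by induction.

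There are at most $(24km)^k\binom mN(2k)^N$ records with $|I|=N$. Given such a record, success prescribes all the $m$ signs, and the record itself prescribes $N$ offsets. The probability that this record occurs and that the output succeeds is therefore at most $2^{-m}(12k)^{-N}$. Summing over all records and using (5.1),
$$\operatorname{Prob}(\text{success})\le(24km)^k\,2^{-m}\Big(1+\frac16\Big)^m\le(2k)^{11k}e^{-m/2}\le\frac12.$$

*5. Conclusion.* By averaging, the last bound holds for randomized methods too. For some instance, the expected error is thus at least
$$\frac{\rho\gamma}4=\frac{Lq}{192e\,km\ln m}.$$
It remains to use $q\ge\frac12\min\{m,\ln n/\ln(2m)\}$, the bound $m<48k\ln(2k)$ and (5.1). □

### 5.3 Proof of Theorem 1

The bound (2.5) gives the deterministic upper bound. It also gives the randomized upper bound when $s<k$ or $\ln n\ge k$. In the remaining case, we use Theorem 3. Both methods satisfy (S) and (O).

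The deterministic lower bound follows from Theorem 4 with $r=0$ and from Theorem 6.

If $n\ge2m$, the randomized lower bound follows from Theorems 6 and 7. If $n<2m$, then $s<m<48k\ln(2k)$. In this case $L/s>L/(48k\ln(2k))$, and Theorem 6 alone is sufficient. □

## References

[1] A. Ben-Tal and A. Nemirovski. On solving large-scale polynomial convex problems by randomized first-order algorithms. *Mathematics of Operations Research*, **40** (2015).

[2] K. L. Clarkson. Coresets, sparse greedy approximation, and the Frank-Wolfe algorithm. *ACM Transactions on Algorithms*, **6** (2010).

[3] M. B. Cohen, J. Diakonikolas and L. Orecchia. On acceleration with noise-corrupted gradients. *ICML* (2018). arXiv:1805.12591.

[4] O. Devolder. Stochastic first order methods in smooth convex optimization. *CORE Discussion Paper* 2011/70 (2011).

[5] O. Devolder, F. Glineur and Yu. Nesterov. First-order methods of smooth convex optimization with inexact oracle. *Mathematical Programming*, **146** (2014).

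[6] J. Diakonikolas and C. Guzmán. Lower bounds for parallel and randomized convex optimization. *Journal of Machine Learning Research*, **21** (2020).

[7] P. Dvurechensky and A. Gasnikov. Stochastic intermediate gradient method for convex problems with stochastic inexact oracle. *Journal of Optimization Theory and Applications*, **171** (2016).

[8] M. Frank and P. Wolfe. An algorithm for quadratic programming. *Naval Research Logistics Quarterly*, **3** (1956).

[9] D. Garber. Complexities of weak proximal oracle methods for composite convex optimization. arXiv:2609.24423 (2026).

[10] M. D. Grigoriadis and L. G. Khachiyan. A sublinear-time randomized approximation algorithm for matrix games. *Operations Research Letters*, **18** (1995).

[11] T. González, C. Guzmán and C. Paquette. Mirror descent algorithms with nearly dimension-independent rates for differentially-private stochastic saddle-point problems. *COLT* (2024).

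[12] C. Guzmán and A. Nemirovski. On lower complexity bounds for large-scale smooth convex optimization. *Journal of Complexity*, **31** (2015).

[13] M. Jaggi. Revisiting Frank-Wolfe: projection-free sparse convex optimization. *ICML* (2013).

[14] A. Juditsky, F. Kılınç Karzan and A. Nemirovski. Randomized first order algorithms with applications to $\ell_1$-minimization. *Mathematical Programming*, **142** (2013).

[15] G. Lan. The complexity of large-scale convex programming under a linear optimization oracle. arXiv:1309.5550 (2013).

[16] G. Lan and Y. Zhou. Conditional gradient sliding for convex optimization. *SIAM Journal on Optimization*, **26** (2016).

[17] A. Nemirovski and D. Yudin. *Problem Complexity and Method Efficiency in Optimization*. John Wiley (1983).

[18] Yu. Nesterov. Smooth minimization of non-smooth functions. *Mathematical Programming*, **103** (2005).

[19] G. Pisier. Remarques sur un résultat non publié de B. Maurey. *Séminaire d'Analyse Fonctionnelle*, École Polytechnique (1980–1981).

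[20] S. Shalev-Shwartz, N. Srebro and T. Zhang. Trading accuracy for sparsity in optimization problems with sparsity constraints. *SIAM Journal on Optimization*, **20** (2010).

[21] P. Tseng. On accelerated proximal gradient methods for convex-concave optimization. Manuscript (2008).

[22] Optimal oracle complexity across all dimensions with quadratic work per iteration. arXiv:2612.37288 (2026).
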